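# On the best achievable accuracy of Economic Model Predictive Control without a steady-state target

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely Economic Model Predictive Control can approach an unknown optimal steady pair when its objective is the economic cost, with horizon $N$ and terminal weight $\gamma$, plus an arbitrary penalty that does not depend on that cost. The plant is smooth, has $m$ independent inputs, and has a reachable interior operating range with controllable linearizations. The error is the worst case over normalized costs of smoothness $r$ ($r=1$ meaning Lipschitz) whose steady optimum lies in that range. For $N$ and $T$ above fixed thresholds, three laws are proved with matching lower and upper bounds. Penalties on movement give at best $1/(\gamma+N)$. Memoryless formulations that keep the optimum at rest give at best $1/(\gamma+N^{1+r/m})$. Formulations with memory and a settling time $T$ give at best $T^{-r/m}/(\gamma+N^{1+r/m})$. On an integrator, the formulation of Alamir and Pannocchia is shown to attain the first law.

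## 1 Introduction

Economic Model Predictive Control (EMPC) minimizes an operating cost rather than a distance to a target. Its classical stability theory nevertheless uses the optimal steady pair in a terminal constraint [4]. Alamir and Pannocchia [2] proposed to dispense with this pair by penalizing the state increments and multiplying the last stage by a weight $\gamma$. Their main result states that the closed loop becomes $\epsilon$-quasi steady optimal when the weights are large enough. It leaves open how large they must be, and whether another penalty would do better.

The closest quantitative result is due to Fagiano and Teel [5, Proposition 2]. Under a generalized terminal constraint, a weight of order $1/\epsilon$ makes the terminal pair $\epsilon$-optimal among the reachable steady pairs. Large terminal weights play a similar role in [1, 3], while a long horizon is used instead in [7]. Periodicity constraints are another way to avoid the target [8, 14].

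The negative results known to us concern particular schemes. Without a correction based on the optimal multiplier, EMPC without terminal conditions generally leaves the optimal steady state [6, 15]. Examples in which given schemes remain stuck at a suboptimal state appear in [9]. We are not aware of a lower bound that covers every penalty.

The present contribution gives such bounds and shows that they are sharp, on every plant satisfying the assumptions of Section 3. The penalty may be any cost-independent, lower semicontinuous function of the whole predicted trajectory, hard constraints included. Two conclusions follow.

First, the order $1/\gamma$ cannot be improved for a fixed horizon and settling time, even for smooth, strictly dissipative problems.

Second, the order $1/N$ cannot be improved by any penalty on movement, but it can be improved by penalties of the opposite kind. Forcing each predicted trajectory to tour the operating range gives $N^{-1-r/m}$. This is optimal among memoryless formulations that keep the optimum at rest.

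Section 2 defines the formulations and their accuracy, and Section 3 lists the assumptions. Section 4 proves the lower bounds, then the matching constructions, and collects them in the main result. Section 5 examines the formulation of [2] on an example.

## 2 Problem statement and notation

Consider the dynamics
$$x^+=f(z),\qquad z=(x,u)\in\mathbb Z\subset\mathbb R^n\times\mathbb R^m,$$
where $\mathbb Z$ is compact, $\mathbb X$ is its projection on the state space, and $f(\mathbb Z)\subset\mathbb X$. The notation is as follows.

- $x_z$ is the state part of $z$, and $\Delta(z):=\|f(z)-x_z\|$. The division by the sampling period $\tau$ used in [2] only changes constants.
- $\mathcal Z:=\{z\in\mathbb Z:\Delta(z)=0\}$ is the set of steady pairs, and $\ell_s:=\min_{\mathcal Z}\ell$. A compact *operating range* $\mathcal E\subset\mathcal Z$ is given.
- A *path* of length $k$ is a sequence $\omega=(z_0,\dots,z_{k-1})$ in $\mathbb Z$ with $x_{z_{i+1}}=f(z_i)$. Its states are $x_0,\dots,x_k$, where $x_k=f(z_{k-1})$. It is *closed* if $x_k=x_0$. Its cost is $\ell[\omega]:=\sum_i\ell(z_i)$.
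- A *plan* $\mathbf z$ is a path of length $N+1$, with $N\ge1$. The compact set of plans starting at $x$ is $\mathcal P(x)$.
- $\mathcal B(y,h)\subset\mathbb R^n$ is the open ball of center $x_y$ and radius $h$.
- For an integer $r\ge1$, $\|\ell\|_r$ is the largest Lipschitz constant of $\ell,D\ell,\dots,D^{r-1}\ell$. The class $\mathcal L_r$ consists of the costs $\ell:\mathbb R^{n+m}\to\mathbb R$ with $\|\ell\|_r\le1$ for which $\ell_s$ is attained at some $z_s=(x_s,u_s)\in\mathcal E$.

At time $t$ and state $x^t$, the controller finds a global minimizer $\mathbf z^t\in\mathcal P(x^t)$ of
$$\langle\ell,\mathbf z\rangle+R_t(\mathbf z),\qquad \langle\ell,\mathbf z\rangle:=\sum_{k=0}^{N-1}\ell(z_k)+\gamma\,\ell(z_N),\tag{1}$$
where $\gamma\ge0$, and applies its first pair $z^t_0$. Adding a constant to $\ell$ does not change the minimizers.

**Definition 1 (Formulations).** A *formulation* is a rule that, given $x^0$ and the previous plans, selects a lower semicontinuous $R_t:\mathcal P(x^t)\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$. The rule may depend on all the data except $\ell$. It is *memoryless* if every $R_t$ is the restriction of one function $R$. A memoryless formulation is

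- a *movement penalty* if $R\ge0$ and $R(e,\dots,e)=0$ for all $e\in\mathcal E$;
- *consistent* if, for every $\ell\in\mathcal L_r$ with a unique optimal steady pair, some optimal plan from $x_s$ starts with a steady pair.

Consistency only asks that $x_s$ be an equilibrium of the closed loop.

**Definition 2 (Accuracy).** Let $\operatorname{err}(z):=\max\{|\ell(z)-\ell_s|,\Delta(z)\}$. The accuracy of a formulation after time $T$, and its asymptotic accuracy, are
$$\epsilon_T:=\sup\ \sup_{t\ge T}\operatorname{err}(z_0^t),\qquad \epsilon_\infty:=\sup\ \limsup_{t\to\infty}\operatorname{err}(z^t_0).$$
The outer suprema range over $\ell\in\mathcal L_r$, $x^0\in\mathbb X$ and all choices of minimizers.

The inequality $\operatorname{err}\le\epsilon$ is the quasi-steady optimality of [2].

**Remark 1.** The formulation of [2] is the movement penalty
$$R(\mathbf z)=\frac{\alpha}{\tau}\,\langle\Delta,\mathbf z\rangle .\tag{2}$$
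Other movement penalties are $R=0$, penalties on input increments, the constraint $z_N\in\mathcal Z$, the constraint $x_N=x_0$, and sums of these. Some restriction on how $R$ uses $\ell$ is unavoidable, since otherwise it could impose $z_N=z_s$.

## 3 Working assumptions

The following assumptions hold throughout. The letter $C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $(f,\mathbb Z,\mathcal E,r)$.

**Assumption 1 (Regularity).** The map $f$ is $C^r$ on $\mathbb R^{n+m}$, with bounded derivatives of orders $1,\dots,r$.

Since $\mathbb Z$ is compact, boundedness can be arranged by a cut-off. Let $L\ge1$ be a Lipschitz constant of $f$.

**Assumption 2 (Operating range).** The set $\mathcal E$ lies in the interior of $\mathbb Z$ and has nonempty interior relative to $\mathcal Z$. At each of its points, the linearization $(A,B)$ is controllable and $\operatorname{rank}B=m$.

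Controllability gives $[A-I,\ B]$ full row rank. Near $\mathcal E$, the set $\mathcal Z$ is therefore a $C^r$ manifold of dimension $m$, and the rank of $B$ makes $z\mapsto x_z$ an immersion on it. Three consequences are used.

**(G1)** There are $\xi:[0,1]^m\to\mathcal E$ and $\kappa\in(0,1]$ such that
$$\kappa\|p-p'\|_\infty\le\|x_{\xi(p)}-x_{\xi(p')}\|\le\kappa^{-1}\|p-p'\|_\infty .$$

**(G2)** There is $\bar\kappa$ such that, for every $M\ge1$, the set $\mathcal E$ is covered by $M$ closed balls of radius $\bar\kappa M^{-1/m}$ with centers in $\mathcal E$.

**(G3)** For every $c_0\in\mathcal E$ and $(c,x,x')$ near $(c_0,x_{c_0},x_{c_0})$, there is a path of length $n$ from $x$ to $x'$, called a *transfer*, which is $C^r$ in $(c,x,x')$. It equals $(c,\dots,c)$ when $c$ is steady and $x=x'=x_c$.

For (G3), apply the implicit function theorem to inputs of the form $(u_c,\dots,u_c)+W\zeta$, where $W$ is a right inverse of the $n$-step controllability matrix at $c_0$.

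**Assumption 3 (Reachability).** There is $\nu$ such that, for all $x\in\mathbb X$ and $e\in\mathcal E$, some path of length $\nu$ leads from $x$ to $x_e$.

This is the reachability assumption of [2], required for each possible location of the optimum. The lower bounds do not use it.

## 4 Closed-loop analysis

The optimizer sees $\ell$ everywhere, so a better steady pair cannot simply be placed where it has not looked. The first lemma makes such a pair unprofitable to visit.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi=1$ for $\|x\|\le1$ and $\chi=0$ for $\|x\|\ge2$. Fix a smooth $\psi:\mathbb R^{n+m}\to[0,1]$ that vanishes for $\|z\|\ge1$ and equals $1$ exactly at $0$. For $y\in\mathcal E$ and $0<h\le1$, put
$$\chi_{y,h}(x):=\chi\Big(\frac{x-x_y}{h}\Big),\qquad \psi_{y,h}(z):=\psi\Big(\frac{L(z-y)}h\Big),$$
$$w(z):=ah^r\,\chi_{y,h}(f(z))\big(1-\chi_{y,h}(x_z)\big)-\theta\,\psi_{y,h}(z),\qquad 0<\theta\le ah^r/N.\tag{3}$$
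The first term is a barrier and the second is a well. Note that $w\ge-\theta$, with equality exactly at $y$.

By the chain rule, $a>0$ can be fixed independently of $y$ and $h$ so that each of the following functions has $\|\cdot\|_r\le1/3$: the barrier, $ah^r\psi_{y,h}$, $\lambda$, and $z\mapsto\lambda(f(z))-\lambda(x_z)$. Here $\lambda$ is any sum of functions $ah^r\chi_{y,h}$ whose balls $\mathcal B(y,2h)$ are disjoint.

**Lemma 1 (Barrier).** *Let the plan $\mathbf z$ start outside $\mathcal B(y,2h)$.*

1. *If $\psi_{y,h}(z_N)=0$, then $\langle w,\mathbf z\rangle\ge0$.*
2. *Otherwise, $x_N,x_{N+1}\in\mathcal B(y,h)$ and $\langle w,\mathbf z\rangle\ge ah^r-(N+\gamma)\theta$.*
3. *If no state of $\mathbf z$ lies in $\mathcal B(y,2h)$, then $w(z_k)=0$ for all $k$.*

*Proof.* If $\psi_{y,h}$ vanishes along the plan, every term is nonnegative. Suppose $\psi_{y,h}(z_k)>0$ for some $k\le N$. Then $\|z_k-y\|<h/L$, so $x_k,x_{k+1}\in\mathcal B(y,h)$. With $\chi_i:=\chi_{y,h}(x_i)$,
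$$\sum_{i<k}\chi_{i+1}(1-\chi_i)\ge\sum_{i<k}(\chi_{i+1}-\chi_i)=1 .$$
The barrier thus costs at least $ah^r$. The well returns at most $N\theta\le ah^r$ over the first $N$ pairs, and $\gamma\theta\psi_{y,h}(z_N)$ at the last. This proves items 1 and 2. Item 3 follows from the supports. $\square$

**Corollary 1.** *Every movement penalty has $\epsilon_\infty\ge C^{-1}/(\gamma+N)$.*

*Proof.* Fix $e,y\in\mathcal E$ with distinct states. Take $h=\min\{1,\|x_e-x_y\|/2\}$, $\theta=ah^r/(N+\gamma)$ and
$$\ell=w+\tfrac\theta2(1-\psi_{e,h}).$$
The functions $\psi_{e,h}$ and $\psi_{y,h}$ are never both positive. Hence $\ell$ has its unique minimum $-\theta/2$ at $y$, and $\ell\in\mathcal L_r$.

On $\mathcal P(x_e)$, the terms $R$, $\langle w,\mathbf z\rangle$ and $\langle1-\psi_{e,h},\mathbf z\rangle$ are nonnegative, and all vanish on the constant plan. Every optimal plan therefore starts with $e$. The closed loop stays there, with error $\theta/2$. $\square$

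A general penalty can reward movement and adapt to previous plans. The next proof builds the cost against it, in the manner of a resisting oracle [11]. The terminal weight is handled by a rotation of the cost [4], whose effect on (1) depends only on the initial state and the terminal pair.

**Lemma 2 (Lower bound for arbitrary penalties).** *Every formulation satisfies, for all $T\ge0$,*
$$\epsilon_T\ge C^{-1}\frac{(T+1)^{-r/m}}{\gamma+N^{1+r/m}} .$$
*Every consistent formulation satisfies $\epsilon_\infty\ge C^{-1}/(\gamma+N^{1+r/m})$.*

*Proof.* **Two scales.** Put
$$P=\lceil(3T+3)^{1/m}\rceil,\quad Q=\lceil(N+3)^{1/m}\rceil,\quad H=\frac{\kappa}{4P},\quad h=\frac{\kappa^2H}{4Q}.$$
Split $[0,1]^m$ into $P^m$ equal cubes, and let $c_j$ be the images of their centers under $\xi$. By (G1), the *large balls* $\mathcal B(c_j,2H)$ are disjoint.

Inside the $j$th cube, split the concentric cube of side $\kappa H$ into $Q^m$ equal cubes. The images $y$ of their centers give $Q^m$ disjoint *small balls* $\mathcal B(y,2h)\subset\mathcal B(c_j,H)$. Set
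$$\theta:=\frac{a}{Nh^{-r}+\gamma H^{-r}}\ \ge\ C^{-1}\frac{(T+1)^{-r/m}}{\gamma+N^{1+r/m}} .$$
Then $N\theta\le ah^r$ and $\gamma\theta\le aH^r$.

**Choice of a rotation.** For $\sigma\in\Sigma_0:=\{0,1\}^{P^m}$, define
$$\lambda_\sigma:=aH^r\sum_j\sigma_j\chi_{c_j,H},\qquad \ell_\sigma(z):=\lambda_\sigma(f(z))-\lambda_\sigma(x_z).$$
Telescoping gives $\langle\ell_\sigma,\mathbf z\rangle=G_\sigma(\mathbf z)-\lambda_\sigma(x_0)$, where
$$G_\sigma(\mathbf z):=(1-\gamma)\lambda_\sigma(x_N)+\gamma\lambda_\sigma(x_{N+1}).$$

Start from any $x^0$. For $t=0,\dots,T$, minimize $R_t(\mathbf z)+G_\sigma(\mathbf z)$ *jointly* over $\mathcal P(x^t)\times\Sigma_t$. Let $(\mathbf z^t,\sigma^t)$ be a minimizer and $v_t$ the minimum. Obtain $\Sigma_{t+1}$ from $\Sigma_t$ by fixing $\sigma_j=\sigma_j^t$ for the at most two large balls containing one of the last two states of $\mathbf z^t$. The plans chosen so far determine $x^{t+1}$ and $R_{t+1}$.

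By construction, for all $\sigma\in\Sigma_{T+1}$ and $t\le T$,
$$R_t+G_\sigma\ge v_t\ \text{ on }\mathcal P(x^t),\quad\text{with equality at }\mathbf z^t.\tag{4}$$

**Choice of a well.** At least $T+1$ indices remain free, and their large balls contain at least $(T+1)(N+3)$ small balls. The plans $\mathbf z^0,\dots,\mathbf z^T$ have at most $(T+1)(N+2)$ states. Hence some small ball $\mathcal B(y,2h)$, belonging to a free index $j$, contains none of them.

Take $\sigma,\sigma'\in\Sigma_{T+1}$ that differ only in $\sigma_j=1$, $\sigma'_j=0$, and let
$$\ell:=\ell_\sigma+w .\tag{5}$$
Since $\ell_\sigma$ vanishes on $\mathcal Z$, we have $\ell\in\mathcal L_r$, $z_s=y$ and $\ell_s=-\theta$. We claim that
$$R_t(\mathbf z)+G_\sigma(\mathbf z)+\langle w,\mathbf z\rangle\ge v_t\qquad\text{on }\mathcal P(x^t).\tag{6}$$
If $\psi_{y,h}(z_N)=0$, this follows from (4) and Lemma 1. Otherwise $x_N,x_{N+1}\in\mathcal B(c_j,H)$, so $G_\sigma(\mathbf z)=G_{\sigma'}(\mathbf z)+aH^r$. Moreover $\langle w,\mathbf z\rangle\ge-\gamma\theta\ge-aH^r$, and (4) applied to $\sigma'$ gives (6).

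Equality holds in (6) at $\mathbf z^t$. Thus $\mathbf z^0,\dots,\mathbf z^T$ begin a closed loop for $\ell$. At $z=z_0^T$ we have $\ell(z)=\ell_\sigma(z)\ge-\Delta(z)$, so
$$\theta\le\ell(z)-\ell_s+\Delta(z)\le2\operatorname{err}(z).$$
This is the first bound.

**Consistent formulations.** Carry out the first two steps with $T=0$ and $x^0=x_e$, where $e\in\mathcal E$. Choose any free index $j$, and $\sigma,\sigma'$ as above.

For small $\eta>0$, the cost $\ell_\sigma+\eta(1-\psi_{e,1})$ lies in $\mathcal L_r$ and has the unique optimal steady pair $e$. It therefore has an optimal plan from $x_e$ that starts with a steady pair. Let $\mathbf z^*$ be a cluster point of these plans as $\eta\to0$. It starts with a steady pair and, by lower semicontinuity, is optimal for $\ell_\sigma$. Hence $R(\mathbf z^*)+G_\sigma(\mathbf z^*)=v_0$.

One of the $Q^m\ge N+3$ small balls of index $j$ contains no state of $\mathbf z^*$. Use it in (5). Then (6) holds with equality at $\mathbf z^*$, so the closed loop can apply $z_0^*$ forever, with error $\theta$. $\square$

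The remaining lemmas construct matching formulations. The first combines the terminal constraint of [5] with a charge on the arrival time, as in variable-horizon control [13].

**Lemma 3.** *For $N\ge2\nu$, there is a consistent movement penalty with $\epsilon_\infty\le C/(\gamma+N)$.*

*Proof.* Let $d=\operatorname{diam}\mathbb Z$. Put $R(\mathbf z)=2dk$, where $k$ is the least index with $z_k=\dots=z_N\in\mathcal E$, provided $k\le\nu$. Put $R=+\infty$ on all other plans. The sublevel sets of $R$ are closed.

Normalize $\ell_s=0$, and let $V$ be the optimal value. Comparison with a plan that reaches $z_s$ in $\nu$ steps shows that every optimal plan satisfies
$$dk+(N-\nu+\gamma)\,\ell(z_N)\le V(x)\le3\nu d,\qquad \ell(z_N)\ge0.\tag{7}$$
If $k\ge1$, the shifted plan shows that $V$ decreases by at least $2d+\ell(z_0)-\ell(z_N)\ge d$. If $k=0$, the state does not change. Eventually $k=0$, so the applied pair is the steady pair $z_N$, whose error is bounded by (7). Finally, $V(x_s)=0$ forces $k=0$ at $x_s$, which gives consistency. $\square$

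The bound of Corollary 1 arises because staying is free, while leaving has an unknown price. To beat it, all competing plans must pay nearly the same travel cost. The next lemma achieves this locally, for all costs at once.

**Lemma 4 (Balanced excursions).** *There are $\mu\in\mathbb N$ and $h_0,C_0>0$ with the following property. For all $c\in\mathcal E$ and $0<h\le h_0$, there is a compact set $\Omega(c,h)$ of closed paths of length $\mu$ starting at $x_c$ such that:*

1. *for every $y\in\mathcal E$ with $\|y-c\|\le h$, some path in $\Omega(c,h)$ has $x_n=x_y$;*
2. *$|\ell[\omega]-\ell[\omega']|\le C_0h^r$ for all $\omega,\omega'\in\Omega(c,h)$ and $\ell\in\mathcal L_r$.*

*Proof.* By compactness, it suffices to treat $c$ near a fixed $c_0\in\mathcal E$. The lengths obtained on finitely many neighborhoods are equalized by appending copies of $c$.

**Expansion modulo rotations.** For $1\le j<r$, consider the homogeneous polynomials of degree $j$ in $v\in\mathbb R^{n+m}$. Let $\mathcal N_j$ be the subspace of those of the form $\lambda(Df(c_0)v)-\lambda(x_v)$, with $\lambda$ homogeneous of degree $j$. Choose a complement $\mathcal Q_j$, and a homogeneous basis $\phi_1,\dots,\phi_q$ of $\bigoplus_j\mathcal Q_j$.

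The linear map
$$(\phi,\lambda)\mapsto\phi(v)+\lambda(Df(c)v)-\lambda(x_v),\qquad\phi\in\mathcal Q_j,$$
is onto the homogeneous polynomials of degree $j$ when $c=c_0$. It therefore has uniformly bounded right inverses for $c$ near $c_0$.

Apply this to the Taylor expansion of $\ell$ at $c$, successively for $j=1,\dots,r-1$. At step $j$, subtracting $\phi(v)+\lambda(f(c+v)-x_c)-\lambda(x_v)$ removes the terms of degree $j$. It leaves lower degrees unchanged and alters the higher derivatives by bounded amounts. We obtain
$$\ell(c+v)=\ell(c)+\sum_i\beta_i\phi_i(v)+\lambda(f(c+v)-x_c)-\lambda(x_v)+O(\|v\|^r)\tag{8}$$
for some numbers $\beta_i$ and some polynomial $\lambda$, with a remainder uniform in $\ell$ and $c$.

Call $\big(\sum_k\phi_i((z_k-c)/h)\big)_{i\le q}$ the *moment vector* of a path. The terms in $\lambda$ cancel along a closed path. By (8) and homogeneity, item 2 therefore holds for any family of closed paths with a common fixed length, pairs within $O(h)$ of $c$, and a common moment vector.

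**A family of loops.** For $p=(\eta,v)\in\mathbb R^n\times\mathbb R^{n+m}$ in a bounded set and small $h$, form the following closed path of length $4n+1$:

- a transfer from $x_c$ to $x_c+h\eta$, and a transfer back;
- a transfer to the state of $c+hv$, the pair $c+hv$, and a transfer back to $x_c$.

This loop is a $C^1$ function of $(c,hp)$ and equals $(c,\dots,c)$ at $p=0$. As $(c,h)\to(c_0,0)$, its rescaled pairs thus converge to linear functions of $p$. Its moment vector $\Phi_{c,h}(p)$ converges, uniformly on bounded sets, to a polynomial map $\Phi_0(p)$ with $\Phi_0(0)=0$.

The components of $\Phi_0$ are linearly independent. Indeed, the combination corresponding to $\phi\in\bigoplus_j\mathcal Q_j$ equals
$$\lambda_1(\eta)+\lambda_2(\eta)+\lambda_1(x_v)+\phi(v)+\lambda_2(Df(c_0)v),$$
where the polynomials $\lambda_1,\lambda_2$ sum $\phi$ along the linearized outward and return transfers. If this vanishes identically, setting $v=0$ gives $\lambda_2=-\lambda_1$. Each homogeneous part of $\phi$ then lies in $\mathcal Q_j\cap\mathcal N_j=\{0\}$.

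**Matching the moments.** The loop with parameter $p_y:=((x_y-x_c)/h,0)$ has $x_n=x_y$, and $\|p_y\|\le1$. If $q=0$, no correction is needed.

Otherwise, linear independence implies that the directional derivatives of $\Phi_0$ span $\mathbb R^q$. Choose $p_i,b_i$ such that the vectors $D\Phi_0(p_i)b_i$, $i\le q$, form a basis, and put
$$\Psi_{c,h}(\zeta):=\sum_{i=1}^q\Phi_{c,h}(p_i+\zeta_ib_i),\qquad\|\zeta\|\le1 .$$
These continuous maps converge uniformly to a map $\Psi_0$ that is a local diffeomorphism at $0$. By Brouwer's theorem, for $(c,h)$ near $(c_0,0)$ their images contain a ball of fixed radius $\rho>0$ around $\Psi_0(0)$.

Fix an integer $k$ with $\|\Phi_{c,h}(p)\|<k\rho$ for all such $(c,h)$ and all $\|p\|\le1$. Given $y$, solve
$$\Psi_{c,h}(\zeta)=\Psi_0(0)-\Phi_{c,h}(p_y)/k .$$
Follow the loop $p_y$ by $k$ repetitions of the $q$ loops $p_i+\zeta_ib_i$. The resulting path has length $\mu=(4n+1)(1+kq)$, stays within $Ch$ of $c$, and has moment vector $k\Psi_0(0)$ whatever $y$ is.

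Let $\Omega(c,h)$ be the compact set of all closed paths from $x_c$ with this length, distance bound and moment vector. When $q=0$, the length is $4n+1$ and the moment condition is void. $\square$

These excursions are now assembled into a tour. Fix $e_0\in\mathcal E$, suppose $N\ge4(\nu+2\mu)$, and put $M:=\lfloor N/(4\nu+8\mu)\rfloor$.

Given $h\le h_0$ and *anchors* $c_1,\dots,c_M\in\mathcal E$, the *reference tour* $\omega_0$ starts with the pair $e_0$, visits the anchors in order, and returns to $x_{e_0}$. It travels along fixed paths of length $\nu$ and performs two fixed excursions from $\Omega(c_i,h)$ at each anchor. Its length is $1+\nu+M(\nu+2\mu)=:N-K$, where $K\ge N/2$.

A *circuit* is obtained from $\omega_0$ in two steps:

1. Replace at most two excursions by other members of the same sets $\Omega(c_i,h)$.
2. At some occurrence of a state $x_y$ with $y\in\mathcal E$, insert $K$ copies of $y$ and mark the first copy.

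We call $y$ the *rest pair*. Circuits are closed paths of length $N$, and those with a given position of the mark form a compact set. Lemma 4 gives the following at once.

**Corollary 2.** *With $\delta:=2C_0h^r$, every circuit $\omega$ with rest pair $y$ satisfies*
$$\big|\ell[\omega]-\ell[\omega_0]-K\ell(y)\big|\le\delta\qquad\text{for all }\ell\in\mathcal L_r.\tag{9}$$
*If $y,y'\in\mathcal E$ are each within $h$ of an anchor, some circuit has rest pair $y$ and passes through $x_{y'}$.*

The next proof uses the cyclic shift familiar from periodicity constraints [8, 14].

**Lemma 5 (Touring formulation).** *For all sufficiently large $N$ and all $\gamma\ge0$, there is a consistent formulation with $\epsilon_\infty\le CN^{-1-r/m}$. Its closed-loop state comes to rest in finite time.*

*Proof.* By (G2), choose anchors that cover $\mathcal E$ with radius $h=\bar\kappa M^{-1/m}$, which is at most $h_0$ for large $N$. For each $x\in\mathbb X$, fix a pair $\bar z(x)\in\mathbb Z$ with state $x$.

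Suppose $x$ lies on some circuit. The allowed plans consist of a circuit, read cyclically from an occurrence of $x$, followed by $\bar z(x)$. If $i\in\{0,\dots,N-1\}$ pairs precede the mark, the price is
$$\pi_0=0,\qquad \pi_i=3\delta(1+i/N)\quad(i\ge1).$$
Let $R$ be the least price among the representations of a plan, and $+\infty$ if it has none. This is lower semicontinuous on $\mathcal P(x)$.

If $x$ lies on no circuit, allow a single plan, whose first pair begins a shortest path to $x_{e_0}$. The closed loop then enters the set of circuit states within $\nu$ steps and never leaves it.

Normalize $\ell_s=0$. The terminal term is common to all allowed plans, so the controller minimizes $\ell[\omega]-\ell[\omega_0]+\pi_i$. Its minimum $V(x)$ is at least $-\delta$ by (9). If the minimizer has $i\ge1$, the same circuit is available at the next state with index $i-1$, so $V$ decreases by at least $3\delta/N$. If $i=0$, the state does not change. Eventually $i=0$, and the applied pair is a rest pair $y$.

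By Corollary 2, some circuit through $x_y$ has rest pair $z_s$. Hence
$$K\ell(y)-\delta\le V(x_y)\le\delta+6\delta,$$
and $0\le\ell(y)\le16\delta/N\le CN^{-1-r/m}$.

Finally, at $x_s$ some plan with $i=0$ has value at most $\delta$, whereas all plans with $i\ge1$ have value at least $2\delta$. The formulation is therefore consistent. $\square$

With memory, the search can be spread over time. The second case below uses coarse-to-fine approximation, as in the entropy estimates of [10].

**Lemma 6 (Formulations with memory).** *For all sufficiently large $N$ and $T$ and all $\gamma\ge0$, some formulation has*
$$\epsilon_T\le C\,\frac{T^{-r/m}}{\gamma+N^{1+r/m}} .$$

*Proof.* Any move can be forced by allowing a single plan. Steer the plant to $x_{e_0}$ in $\nu$ steps. Then perform at most $T-2\nu$ *tests*, which are problems (1) whose allowed plans all start with $e_0$. Finally, steer the plant in $\nu$ steps to a pair of $\mathcal E$ selected from the outcomes, and hold it there. It remains to design the tests.

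Two pairs $y,y'\in\mathcal E$ can be compared exactly in one test. The first plan goes to $x_y$, then to $x_{y'}$, and rests at $y'$. The second is obtained from it by inserting one copy of $y$ and deleting one copy of $y'$. Their costs differ by $\ell(y)-\ell(y')$. The best of $S$ candidates is thus found in $S-1$ tests.

**Case $\gamma\le N^{1+r/m}$.** Let $S=\lfloor T/2\rfloor-\nu$. Cover $\mathcal E$ by $SM$ anchors with radius $h=\bar\kappa(SM)^{-1/m}$, and split them into $S$ groups of $M$.

For each group, allow its circuits followed by $e_0$, with zero penalty, and record a rest pair of the optimal plan. One group has a circuit with rest pair $z_s$. By (9), the candidate $y$ of that group satisfies
$$\ell(y)-\ell_s\le2\delta/K\le CT^{-r/m}N^{-1-r/m}.$$
Selecting the best of the $S$ candidates proves this case.

**Case $\gamma>N^{1+r/m}$.** Here the travel cost is first learned and then refunded. Cover $\mathcal E$ by the images of finitely many small injective $C^r$ maps $y:[0,1]^m\to\mathcal Z$, each centered at a point of $\mathcal E$. For each map, Assumption 3 and (G3) give a path $(z_k(p))_{k<\nu+n}$ from $x_{e_0}$ to $x_{y(p)}$ that is $C^r$ in $p$. Normalize $\ell(e_0)=0$ and put
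$$\Lambda_k(p):=\sum_{i<k}\ell(z_i(p)),\qquad g_k(p):=\ell(z_k(p))+\Lambda_k(p)/\gamma .$$
Since $\gamma\ge1$, the functions $g_k$ and their seminorms $\|g_k\|_r$ on the cube are bounded by $C$.

The plan that rests at $e_0$ and ends with $z_0(p),\dots,z_k(p)$ costs $\gamma g_k(p)$. Offer it with penalty $-\gamma\vartheta$, against the constant plan with penalty $0$. The outcome certifies either $g_k(p)\le\vartheta$ or $g_k(p)\ge\vartheta$. (If the two plans coincide, $g_k(p)=0$ is already known.) Values of $g_k$ can therefore be found by bisection.

At level $j$, split the cube into $2^{jm}$ equal cubes. On each, use tensor Lagrange interpolation of degree $r$ at equispaced nodes, including the faces. The interpolant is continuous, and the interpolation operator has bounded norm and reproduces polynomials of degree less than $r$. Node values accurate to $2^{-jr}$ thus determine $g_k$ to within $C2^{-jr}$ everywhere. A bounded number of bisections per node then gives accuracy $2^{-(j+1)r}$ at the nodes of the next level. Reaching level $j$ takes $O(2^{jm})$ tests in total.

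The identity $\Lambda_{k+1}=(1-1/\gamma)\Lambda_k+g_k$ now yields a continuous $\hat\Lambda$ within $C2^{-jr}$ of $\Lambda_{\nu+n}$. In one more test, allow the plans that rest at $e_0$, follow the whole path, and have terminal pair $y(p)\in\mathcal E$. Give them the penalty $-\hat\Lambda(p)$. Their objective is $\gamma\ell(y(p))+O(2^{-jr})$.

For a map whose image contains $z_s$, the resulting candidate therefore has $\ell-\ell_s\le C2^{-jr}/\gamma$. Select the best of the finitely many candidates. Taking $j$ as large as the $T-2\nu$ tests allow gives an error of at most $CT^{-r/m}/\gamma$. $\square$

The main result can now be stated.

**Proposition 1 (Main result).** *Under Assumptions 1–3, there are $N_0$ and $T_0$ such that, for all $N\ge N_0$, $T\ge T_0$ and $\gamma\ge0$, the best worst-case accuracies over $\mathcal L_r$ of the formulations in Definition 1 satisfy*
$$\inf_{\text{movement penalties}}\epsilon_\infty\ \asymp\ \frac1{\gamma+N},\tag{10}$$
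$$\inf_{\text{consistent formulations}}\epsilon_\infty\ \asymp\ \frac1{\gamma+N^{1+r/m}},\tag{11}$$
$$\inf_{\text{all formulations}}\epsilon_T\ \asymp\ \frac{T^{-r/m}}{\gamma+N^{1+r/m}}.\tag{12}$$
*The thresholds and the implied constants depend only on $(f,\mathbb Z,\mathcal E,r)$. The lower bounds hold for all $N,T\ge1$.*

*Proof.* The lower bounds are Corollary 1 and Lemma 2. Lemma 3 gives the upper bound in (10). For (11), use Lemma 3 when $\gamma>N^{1+r/m}$ and Lemma 5 otherwise. Lemma 6 gives the upper bound in (12). $\square$

### 4.1 Discussion on the scope of the bounds

Strict dissipativity does not remove the lower bounds. For the cost (5),
$$\ell(z)-\ell_s+\lambda_\sigma(x_z)-\lambda_\sigma(f(z))=w(z)+\theta,$$
which is positive except at $z_s$. The cost in Corollary 1 is strictly dissipative with zero storage. These costs depend on $N$, $\gamma$ and, in Lemma 2, on $T$ and the formulation. Faster convergence for one fixed cost is therefore not excluded. Neither is exact convergence with cost-dependent ingredients, such as those of [4, 15].

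The constructions of Lemmas 5 and 6 show what is achievable and are not proposed as practical controllers. They use hard constraints and global optimization. Under Lemma 5, the plant may also travel through much of the operating range before it settles.

## 5 Illustrative example

Consider the sampled integrator $x^+=x+\tau v$. With the input $u=x+\tau v$, it becomes
$$x^+=u,\qquad \mathbb Z=[-2,2]^m\times[-2,2]^m,\qquad\mathcal E=\{(x,x):x\in[-1,1]^m\}.$$
Assumptions 1–3 hold for every $r$, with $\nu=1$. We show that for $\beta:=\alpha/\tau\ge2$, the formulation (2) satisfies
$$\epsilon_\infty\le\frac{4\sqrt m\,(\beta+1)}{\gamma+N}.\tag{13}$$

Normalize $\ell_s=0$, and put $g(x)=\ell(x,x)\ge0$ and $\tilde\ell=\ell+\beta\Delta$. Since $\ell$ is 1-Lipschitz,
$$\tilde\ell(x,u)\ge\max\{g(x),g(u)\}+\Delta(x,u).$$
For an optimal plan, let $g_*=\min_{1\le k\le N}g(x_k)$. Comparison with a direct move to $x_s$ shows that the optimal value $V$ satisfies
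$$(N+\gamma)g_*\le V(x_0)\le4\sqrt m\,(\beta+1).$$
Deleting the first pair, and inserting one steady pair at a state attaining $g_*$, gives
$$V(x_0)-V(x_1)\ge\tilde\ell(z_0)-g_*\ge\Delta(z_0).$$
As $V\ge0$, both $\Delta(z_0)$ and $\tilde\ell(z_0)-g_*$ tend to zero along the closed loop. Together with $-\Delta\le\ell\le\tilde\ell$, this proves (13).

For fixed $\beta\ge2$, the formulation of [2] is thus of optimal order among movement penalties on this plant. It is not of optimal order in $N$ among consistent formulations. For $m=1$ and fixed $\gamma$, it needs a horizon of order $\epsilon^{-1}$ to guarantee accuracy $\epsilon$. By (11), the best consistent formulation needs order $\epsilon^{-1/2}$ for Lipschitz costs, and $\epsilon^{-1/3}$ for costs with Lipschitz gradient.

The example also bears on the sampling period. Take $m=1$ and $\ell=x^2/4$ on $\mathbb Z$. By convexity, the objective of any plan from $x$ exceeds that of the constant plan by at least
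$$\Big(\frac\alpha\tau-\frac{|x|}{2}(N+\gamma)\Big)\sum_{k<N}\Delta(z_k).$$
Every state with $|x|<2\alpha/(\tau(N+\gamma))$ is therefore a closed-loop equilibrium. For fixed $(N,\alpha,\gamma)$, this interval grows as the prediction step $\tau$ decreases. The benefit of faster sampling stated in [2] thus does not hold in general.

## 6 Conclusion

For smooth plants with a regular, reachable operating range, the best worst-case accuracy of EMPC with cost-independent penalties has been determined up to constants in three classes of formulations. The order $1/\gamma$ is optimal in each of them. The order $1/N$ is the limit of penalties on movement, and it improves to $N^{-1-r/m}$ when all plans are made to pay nearly the same travel cost. Whether a computationally tractable formulation can attain this rate remains open.
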